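\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newcommand{\Pay}{\mathrm{Pay}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TM}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\sg}{\mathrm{sg}}

\title{Limits of Strategy Elimination:\\ Ex Ante Equivalence of Finite Games Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call two finite games ex ante equivalent if they have the same ex ante
equilibrium payoffs under every finite information structure with a
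common prior. Removal of strictly dominated and of redundant strategies
respects this equivalence. We prove that no effective system of rules
generates it, and that it has no computable normal form. Indeed, it is
undecidable whether removing a single nicely weakly dominated strategy
yields an equivalent game. This holds for two-player games with states of
nature and for ordinary strategic games with four players. The proof also
shows that no algorithm approximates the value of information design
under adversarial equilibrium selection in two-player games. In contrast,
the equivalence defined by interim payoffs is decidable. The negative
results use the undecidability theorem for subgroup tests of Bowen,
Chapman, Lubotzky and Vidick.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

\subsection{Preliminaries}

All games and information structures in this paper are \emph{finite}.
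A \textbf{game} for $n$ players is a sequence
\[
G=(\Theta,S_1,\ldots,S_n,p_1,\ldots,p_n),
\]
where $\Theta$ is a non-empty set of \textbf{states}, $S_i$ is a
non-empty set of strategies, and $p_i:\Theta\times S\to\R$ is the payoff
function of player $i$, with $S:=S_1\times\cdots\times S_n$. A game with
one state is an ordinary \textbf{strategic game}. Payoffs are extended to
mixed strategies as usual. Games given to an algorithm have rational
payoffs. We write $[P]$ for $1$ if the statement $P$ holds and for $0$
otherwise.

Dominance is defined by treating the state as a choice of the opponents.
So a strategy $s_i$ is
\begin{itemize}
\item \textbf{strictly dominated} if some mixed strategy gives player $i$
more than $s_i$ against every $(\theta,s_{-i})$,
\item \textbf{redundant} if some mixture of the other strategies of
player $i$ gives all players the same payoffs as $s_i$ against every
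$(\theta,s_{-i})$,
\item \textbf{nicely weakly dominated} by $s'_i$ if against every
$(\theta,s_{-i})$ either $s'_i$ gives player $i$ more than $s_i$, or the
two strategies give all players the same payoffs, and the first case
occurs at least once. This notion is due to \cite{MS97}.
\end{itemize}

An \textbf{information structure} $I=(X_1,\ldots,X_n,u)$ consists of sets
$X_i$ of \textbf{types} and a probability distribution $u$ on
$\Theta\times X_1\times\cdots\times X_n$ under which each type has
positive probability. Its \textbf{prior} is the marginal of $u$ on
$\Theta$. For strategic games these are the correlation devices of
\cite{Aum74}, with a common prior. An \textbf{equilibrium} of $G$ on $I$
assigns to each type a mixed strategy that maximizes the player's
expected payoff conditional on that type. We denote by
$\Pay(G,I)\subseteq\R^n$ the set of vectors of ex ante expected payoffs of
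the equilibria. It is non-empty and compact.

Two games with the same players and states are \textbf{ex ante
equivalent}, written $G\equiv H$, if
\[
\Pay(G,I)=\Pay(H,I)\quad\mbox{for every information structure $I$.}
\]
The \textbf{interim payoffs} of an equilibrium are the conditional
expected payoffs of all types of all players. Two games are
\textbf{interim equivalent} if on every $I$ their equilibria yield the
same lists of interim payoffs. This implies ex ante equivalence.

\begin{note}[Soundness]\label{not:sound}
Removing a strictly dominated or a redundant strategy yields an interim
equivalent, and hence ex ante equivalent, game.
\end{note}

Indeed, a strictly dominated strategy is never used in an equilibrium,
and a redundant one can be replaced by the corresponding mixture. In
both cases a deviation to the removed strategy is no better than some
deviation that remains available.

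\subsection{Background}

Order independence of strategy elimination was established, among others,
in \cite{GKZ90} for strict dominance and in \cite{MS97} for nice weak
dominance combined with the removal of duplicates. Apt \cite{Apt04}
placed these results in the theory of abstract reduction systems; see
also \cite{Apt11,LQQ20}. In that setting an order independent procedure
assigns to each strategic game a \emph{normal form}, unique up to a
renaming of strategies. One procedure treated there is the removal of
strictly dominated and redundant strategies. The effect of the procedures
on equilibria is explicitly left aside in \cite{Apt04}.

Several related equivalence problems have satisfactory solutions.
\begin{itemize}
\item A few transformations connect any two extensive games with the same
reduced strategic form \cite{Tho52,ER94}.
\item Games on the same strategy sets that have the same best responses
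are studied in \cite{MU04}.
\item If one fixes two information structures and lets the game vary,
then various comparisons are characterized by garblings and related maps
\cite{Bla53,Gos00,Pes08,LRS13}.
\item The union of the sets $\Pay(G,I)$ over all $I$ is described by
finitely many linear inequalities \cite{BM16}.
\end{itemize}

Less is known about the family of the individual sets $\Pay(G,I)$. It is
this family that matters to a designer who chooses $I$ and fears the
worst equilibrium, a problem studied in \cite{MPT20} and solved for
binary-action supermodular games in \cite{MOT24}. A sign of difficulty is
the result of \cite{GPR22} that the space of information structures is
not totally bounded in the distance defined by zero-sum games. To our
knowledge neither the decidability of ex ante equivalence nor the
computability of the designer's value has been settled before.

\subsection{Motivation}

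A main use of unique normal forms in rewriting is to decide an
equivalence: one reduces both objects and compares the results. By the
Soundness Note~\ref{not:sound}, games with the same normal form under
strict dominance and redundance are ex ante equivalent. The converse
fails. Matching Pennies is a normal form, and it is equivalent to the
game in which each player has one strategy and gets $0$.

One can try to close this gap with further rules. For example, the dual
reduction of \cite{Mye97}, see also \cite{Vio10}, does collapse Matching
Pennies to a point, although in other games it loses equilibrium payoffs.
So the question is whether some set of rules is sound and
\emph{complete}, that is, identifies exactly the equivalent games. We
show that no effective set of rules is. More precisely, we prove the
following.
\begin{itemize}
\item It is undecidable whether removing a given nicely weakly dominated
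strategy yields an ex ante equivalent game. This holds for two-player
games with states (Theorem~\ref{thm:two}) and for four-player strategic
games (Theorem~\ref{thm:four}).
\item On either class $\equiv$ is not recursively enumerable. So it is
not generated by any effective rules, even if they may add strategies or
change payoffs (Corollary~\ref{cor:incomplete}).
\item For two-player games with states no algorithm approximates the
value of information design under adversarial equilibrium selection
(Corollary~\ref{cor:design}).
\item Interim equivalence is decidable for any number of players
(Theorem~\ref{thm:interim}). For the games that reduce to elementary games,
the removal of strictly dominated and redundant strategies is already
complete for it (Corollary~\ref{cor:elementary}).
\end{itemize}

The idea behind the negative results is as follows. In a two-player
information structure each state determines a weighted bipartite graph on
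the types. If these graphs are perfect matchings, they describe a tuple of
permutations. We construct a game in which player 1 may mark his types
with signs as he pleases, and both players are paid to report
higher-order expectations of the sign. Since every marking occurs in some
equilibrium, the set of equilibria reveals whether two sequences of
permutations lead to the same type. This allows us to express the
subgroup tests of \cite{BCLV24}, for which \cite{BCLV24,BCV25} established
an undecidability theorem in their refutation of the Aldous--Lyons
conjecture.

The main difficulty is that an information structure need not consist of
matchings. No game can force this, since splitting a type into
independent copies leaves the equilibrium payoffs unchanged. We prove
that if no marking reveals a substantial inconsistency, then the types can
be grouped into cells that the graphs approximately permute. The error
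does not depend on the number of types.

\subsection{Organization of the paper}

Sections~\ref{sec:markov} and \ref{sec:tests} do not refer to games. In
the first we prove a rounding lemma for Markov operators, and in the second
we use it to extract permutations from such operators. In
Section~\ref{sec:games} we construct the game just described and draw the
conclusion about information design. Sections~\ref{sec:two} and
\ref{sec:four} deal with ex ante equivalence, with and without states.
Section~\ref{sec:interim} treats interim equivalence and can be read
independently. The last section summarizes the results.

\section{Markov Operators}\label{sec:markov}

A \textbf{space} is a finite set $X$ with a probability distribution $m$
of full support. Integrals, inner products, adjoints and the norm
$\|f\|_1$ refer to $m$. Let $\nu$ be a \textbf{coupling} of two spaces
$(X,m)$ and $(X',m')$, that is, a distribution on $X\times X'$ with
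marginals $m$ and $m'$. It defines the \textbf{Markov operator}
\[
(Pf)(x'):=\frac{1}{m'(x')}\sum_x\nu(x,x')f(x).
\]
Products and adjoints of Markov operators are Markov operators. An
example is the conditional expectation $\Pi$ with respect to a partition
of $X$, which averages a function over each cell.

For a linear map $F$ between the functions on two spaces put
\[
\|F\|:=\max_{|f|\le1}\|Ff\|_1=\max_{|f|,|g|\le1}\langle g,Ff\rangle .
\]
Thus $\|F^*\|=\|F\|$. This norm does not increase when $F$ is multiplied,
on either side, by a map that is a contraction both for $\|\cdot\|_1$ and
for the maximum norm. Markov operators are such maps.

The following lemma says that an almost idempotent Markov operator is
close to a conditional expectation. Steps 2 and 3 of the proof adapt the
method by which Kun \cite{Kun16} decomposes certain graphs into expanders.

\begin{lemma}[Rounding]\label{lem:round}
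Let $T$ be a self-adjoint, positive semidefinite Markov operator on a
space $(X,m)$ such that $\|T-T^2\|\le\delta$, where $0<\delta\le1$. Then
the conditional expectation $\Pi$ with respect to some partition of $X$
satisfies
\[
\|T-\Pi\|\le2000\,\delta^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $\rho$ be the symmetric coupling that defines $T$. For $B\subseteq X$
put $\partial B:=\sum_{x\in B,\,y\notin B}\rho(x,y)$. For every function
$f$
\begin{equation}\label{eq:coarea}
\int\partial\{f>h\}\,dh=\frac12\sum_{x,y}\rho(x,y)\,|f(x)-f(y)|.
\end{equation}
Put $\tau(g):=\langle g,(T-T^2)g\rangle$. The eigenvalues of $T$ lie in
$[0,1]$, so for $f=Tg$
\begin{equation}\label{eq:energy}
\sum_{x,y}\rho(x,y)(f(x)-f(y))^2=2\langle g,(T^2-T^3)g\rangle\le2\tau(g).
\end{equation}

\medskip\noindent
\emph{Step 1. An exceptional set.}
Take a maximal family of disjoint sets $B$ with
$\tau(\one_B)>\sqrt\delta\,m(B)$, and let $Z$ be its union. Add up the
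indicators of these sets with independent uniform signs. The resulting
function $g$ satisfies $|g|\le1$, so
$\sum_B\tau(\one_B)=\Ex\,\tau(g)\le\delta$. Hence $m(Z)\le\sqrt\delta$.
By maximality
\begin{equation}\label{eq:clean}
\tau(\one_B)\le\sqrt\delta\,m(B)\quad\mbox{for all }B\subseteq X\setminus Z.
\end{equation}

\medskip\noindent
\emph{Step 2. Improving a set.}
Call a non-empty set $B\subseteq X\setminus Z$ \emph{almost closed} if
$\partial B\le m(B)/12$. We claim that for such $B$ some $B'\subseteq X$
satisfies
\begin{equation}\label{eq:improve}
m(B\triangle B')\le m(B)/2\quad\mbox{and}\quad
\partial B'\le6\,\delta^{1/4}m(B).
\end{equation}
Let $f:=T\one_B$. Then $\|f-\one_B\|_1=2\,\partial B$. So for each
$h\in[1/3,2/3]$ the set $\{f>h\}$ differs from $B$ on a set of mass at most
$6\,\partial B\le m(B)/2$. Next, $\int f=m(B)$, so the pairs $(x,y)$ with
$\max(f(x),f(y))>1/3$ have $\rho$-mass at most $6\,m(B)$. Only these pairs
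are separated by the sets $\{f>h\}$ with $h\ge1/3$. By
(\ref{eq:energy}), (\ref{eq:clean}) and the Cauchy--Schwarz inequality
\[
\int_{1/3}^{2/3}\partial\{f>h\}\,dh
\le\frac12\sqrt{6\,m(B)\cdot2\sqrt\delta\,m(B)}\le2\,\delta^{1/4}m(B).
\]
So one of the sets $\{f>h\}$ satisfies (\ref{eq:improve}).

\medskip\noindent
\emph{Step 3. The partition.}
Start with $R_0:=X\setminus Z$. As long as $R_{j-1}$ contains an almost
closed set, choose one of least mass, $B_j$, take $B'_j$ as in
(\ref{eq:improve}), and put
\[
C_j:=B'_j\cap R_{j-1},\qquad R_j:=R_{j-1}\setminus C_j .
\]
Then $m(B_j)/2\le m(C_j)\le3\,m(B_j)/2$. So the process stops, with some
remainder $R$, and $\sum_jm(B_j)\le2$. The cells of our partition are the
non-empty sets among $Z$, $R$ and the $C_j$.

Let $b$ be the $\rho$-mass of the ordered pairs of points that lie in
different cells. Each such pair is separated by $Z$ or by some $B'_j$, so
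\[
b\le2\,\partial Z+2\sum_j\partial B'_j\le26\,\delta^{1/4}.
\]
The set $R$ is not almost closed, so $m(R)\le12\,\partial R\le12\,b$.
Further, a subset of $C_j$ of mass at most $m(C_j)/2$ is lighter than
$B_j$, and so is not almost closed either. Thus
\begin{equation}\label{eq:expand}
B\subseteq C_j\mbox{ and }m(B)\le m(C_j)/2\quad\mbox{imply}\quad
m(B)\le12\,\partial B .
\end{equation}

\medskip\noindent
\emph{Step 4. The estimate.}
Let $|g|\le1$ and $f:=Tg$. By (\ref{eq:coarea}) and (\ref{eq:energy}) we
have $\int\partial\{f>h\}\,dh\le\sqrt\delta$. Let $\mu_j$ be a median of
$f$ on $C_j$. For $h\in[-1,1]$ let $B_{j,h}$ be $C_j\cap\{f>h\}$ if
$h\ge\mu_j$, and $C_j\cap\{f\le h\}$ otherwise. Then (\ref{eq:expand})
applies to $B_{j,h}$, and $\sum_j\partial B_{j,h}\le\partial\{f>h\}+b$.
Hence
\[
\sum_j\int_{C_j}|f-\mu_j|\,dm=\int_{-1}^1\sum_jm(B_{j,h})\,dh
\le12\sqrt\delta+24\,b .
\]
Let $f'$ equal $\mu_j$ on $C_j$ and $0$ on $Z\cup R$. Then
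$\|f-f'\|_1\le13\sqrt\delta+36\,b$. Since $\Pi f'=f'$, we have
$\|f-\Pi f\|_1\le2\|f-f'\|_1$. This shows that
$\|T-\Pi T\|\le26\sqrt\delta+72\,b$.

Finally, $\|\Pi T-\Pi\|=\|T\Pi-\Pi\|\le2\,b$ by the definition of $b$. So
$\|T-\Pi\|\le26\sqrt\delta+74\,b\le2000\,\delta^{1/4}$.
\end{proof}

\section{Tests on Permutations}\label{sec:tests}

Let $A$ be a finite set. A \textbf{letter} is a symbol $a$ or $a^{-1}$
with $a\in A$, and a \textbf{word} is a finite string of letters. A
\textbf{finite action} is a finite non-empty set together with a
permutation of it for each $a\in A$. We write $xw$ for the image of a
point $x$ under a word $w$, read from left to right.

A \textbf{test} is a triple $(A,K,\D)$, where $K$ is a finite set of words
and $\D$ is a family of subsets of $K$. A point $x$ of a finite action
\textbf{passes} the test if
\[
\{w\in K\mid xw=x\}\in\D,
\]
and otherwise it \textbf{fails}. We rely on the following result.

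\begin{theorem}[Subgroup Tests, \cite{BCLV24,BCV25}]\label{thm:bclv}
There is an algorithm that, given a Turing machine $\TM$, produces a test
and a rational $\lambda>0$ such that
\begin{enumerate}
\item if $\TM$ halts, then in some finite action all points pass,
\item if $\TM$ does not halt, then in every finite action at least a
fraction $\lambda$ of the points fail.
\end{enumerate}
\end{theorem}

This is the combination of the main theorem of \cite{BCV25}, a
strengthening of the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of
\cite{JNVWY20}, with the translation of tailored games into subgroup tests
in \cite{BCLV24}. A test in those papers selects at random one of finitely
many conditions of the above form. We use the conjunction of the
conditions that have positive probability, which preserves (i) and (ii).

We may assume that $A$, $\D$ and all words in $K$ are non-empty. Indeed,
we can add a generator $a$ and write the empty word as $aa^{-1}$. If $\D$
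is empty, then every point fails, and the same is true for the test with
$K=\{aa^{-1}\}$ and $\D=\{\emptyset\}$.

We now replace permutations by Markov operators. Fix a test. Its set of
\textbf{labels} is $L:=\D\times\{0,\ldots,2|K|\}$, and $K_l$ denotes the
first component of a label $l$. A \textbf{model} consists of
\begin{itemize}
\item a space $(X,m)$ and a map $\ell:X\to L$,
\item a self-adjoint, positive semidefinite Markov operator $T$ on $X$,
\item a Markov operator $U_a$ on $X$ for each $a\in A$.
\end{itemize}
We put $U_{a^{-1}}:=U_a^*$ and $U_w:=U_{a_1}\cdots U_{a_j}$ for a word
$w=a_1\ldots a_j$. The indicator of $\ell^{-1}(l)$ is denoted by $\one_l$.
For $\varphi:X\to[-1,1]$ and a point $x$ with label $l$ let
\begin{equation}\label{eq:defect}
\begin{split}
\Phi_\varphi(x):={}&|T^2\varphi-T\varphi|(x)
+\sum_{\text{letters }a}|U_{a^{-1}}U_a\varphi-T\varphi|(x)\\
&+\sum_{w\in K_l}|U_w\varphi-T\varphi|(x)
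+\sum_{w\in K\setminus K_l}|U_w\one_l|(x).
\end{split}
\end{equation}
The \textbf{defect} of the model is the maximum of $\int\Phi_\varphi\,dm$
over all $\varphi$. By convexity it is attained at a function with values
in $\{-1,1\}$.

\begin{note}[Labelling]\label{not:label}
Suppose that all points of a finite action on $X$ pass the test. Let $m$
be uniform, $T$ the identity, and $(U_af)(x):=f(xa)$. Then for some
$\ell:X\to L$ the function $\Phi_\varphi$ vanishes for every $\varphi$.
\end{note}

\begin{proof}
Join $x$ and $xw$ whenever $w\in K$ and $xw\ne x$. The degrees in this
graph are at most $2|K|$, so it has a proper colouring with the colours
$0,\ldots,2|K|$. Let $\ell(x)$ consist of $\{w\in K\mid xw=x\}$ and the
colour of $x$. Since $(U_wf)(x)=f(xw)$, each term of (\ref{eq:defect})
is zero.
\end{proof}

The converse holds in an approximate form, uniformly in the size of the
model.

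\begin{lemma}[Extraction]\label{lem:extract}
From a test and a rational $\lambda>0$ one can compute a rational
$\delta>0$ with the following property. If some model has defect at most
$\delta$, then in some finite action less than a fraction $\lambda$ of the
points fail.
\end{lemma}

\begin{proof}
Consider a model of defect at most $\delta=\varepsilon^8$, where
$0<\varepsilon\le1$. The constants in $O(\cdot)$ below depend only on the
test and are computable from it. Let $\Pi$ be provided by the Rounding
Lemma~\ref{lem:round}. Then for each letter $a$
\[
\|T-\Pi\|=O(\varepsilon^2)\quad\mbox{and}\quad
\|U_a^*U_a-\Pi\|=O(\varepsilon^2).
\]

\medskip\noindent
\emph{Step 1. Passing to the cells.}
Let $|f|\le1$ and $g:=f-\Pi f$. Then $|g|\le2$ and $\Pi g=0$, so
\[
\|U_ag\|_1^2\le\langle U_ag,U_ag\rangle
=\langle g,(U_a^*U_a-\Pi)g\rangle=O(\varepsilon^2).
\]
Thus $\|U_a-U_a\Pi\|=O(\varepsilon)$. Applying this to $a^{-1}$ and taking
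adjoints we get $\|U_a-\Pi U_a\|=O(\varepsilon)$. Hence
$V_a:=\Pi U_a\Pi$ satisfies
\begin{equation}\label{eq:V}
\|U_a-V_a\|=O(\varepsilon)\quad\mbox{and}\quad
\|V_a^*V_a-\Pi\|=O(\varepsilon).
\end{equation}

\medskip\noindent
\emph{Step 2. Matching the cells.}
For cells $C,C'$ put $\nu_a(C,C'):=\langle\one_C,U_a\one_{C'}\rangle$. Both
marginals of $\nu_a$ are given by $m$, and
$\nu_{a^{-1}}(C',C)=\nu_a(C,C')$. If $f$ is constant on the cells, then
\[
(V_af)(C)=\sum_{C'}\frac{\nu_a(C,C')}{m(C)}f(C').
\]
Let $\varphi$ assign independent uniform signs to the cells. Then
$\langle\varphi,\Pi\varphi\rangle=1$, while the expectation of
$\langle V_a\varphi,V_a\varphi\rangle$ is
$\sum_{C,C'}\nu_a(C,C')^2/m(C)$. So by (\ref{eq:V})
\begin{equation}\label{eq:conc}
\sum_{C,C'}\nu_a(C,C')\Bigl(1-\frac{\nu_a(C,C')}{m(C)}\Bigr)=O(\varepsilon).
\end{equation}
The same bound for $a^{-1}$ gives (\ref{eq:conc}) with $m(C')$ in place of
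$m(C)$. Call the pair $(C,C')$ \emph{$a$-matched} if
$\nu_a(C,C')>\max(m(C),m(C'))/2$. The $a$-matched pairs form a partial
bijection of the cells, and the $a^{-1}$-matched pairs form its inverse.
By the two bounds, the other pairs have $\nu_a$-mass $O(\varepsilon)$.

\medskip\noindent
\emph{Step 3. Constructing permutations.}
Matched cells can have different masses, so we cut the cells into levels.
Let
\[
\Omega:=\{(C,h)\mid C\mbox{ is a cell and }0<h\le m(C)\},
\]
with the Lebesgue measure on each column $\{C\}\times(0,m(C)]$. The total
measure is $1$. Each \emph{level}, obtained by fixing $h$, is a finite set.
For $a\in A$ put
\begin{equation}\label{eq:rule}
(C,h)\,a:=(C',h)\quad\mbox{if $(C,C')$ is $a$-matched and $h\le\nu_a(C,C')$.}
\end{equation}
On each level this is a partial bijection. Extend it to a permutation of
the level, using the same extension whenever the set of cells present and
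the partial bijection are the same. Each non-empty level is now a finite
action, and each word acts on $\Omega$ preserving the measure. Rule
(\ref{eq:rule}) holds for the inverse letters as well, and for each letter
it covers a set of measure $1-O(\varepsilon)$.

Divide the column of $C$ into intervals of lengths $m(x)$, $x\in C$. In
this way we view functions on $X$, including $\ell$, as functions on
$\Omega$, with the same distributions. Let $|f|\le1$ be constant on the
cells. At a point $\omega=(C,h)$ covered by (\ref{eq:rule}) we have
$|f(\omega a)-(V_af)(\omega)|\le2(1-\nu_a(C,C')/m(C))$. So by
(\ref{eq:conc})
\[
\int_\Omega|f(\omega a)-(V_af)(\omega)|\,d\omega=O(\varepsilon).
\]
Apply this bound once for each letter of a word, using the invariance of
the measure, and then use (\ref{eq:V}). We obtain, for all $w\in K$ and
all $f:X\to[-1,1]$,
\begin{equation}\label{eq:word}
\int_\Omega|(\Pi f)(\omega w)-(U_wf)(\omega)|\,d\omega=O(\varepsilon).
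\end{equation}

\medskip\noindent
\emph{Step 4. Most points pass.}
Fix $l\in L$ and $w\in K$, and let $\Omega_l$ be the set of points with
label $l$.

\smallskip\noindent
\emph{Case 1.} $w\in K_l$.

Let $\varphi$ be as in Step 2. By (\ref{eq:word}), the bound on the defect
and the bound on $\|T-\Pi\|$,
\[
\int_{\Omega_l}|\varphi(\omega w)-\varphi(\omega)|\,d\omega=O(\varepsilon).
\]
If $\omega w\ne\omega$, then these points lie on the same level and hence
in different columns, so the integrand has expectation $1$. Thus the
points of $\Omega_l$ moved by $w$ have measure $O(\varepsilon)$.

\smallskip\noindent
\emph{Case 2.} $w\notin K_l$.

Let $F$ be the set of points of $\Omega_l$ fixed by $w$. By
(\ref{eq:word}) and the bound on the defect,
$\int_F\Pi\one_l=O(\varepsilon)$. The function $\Pi\one_l$ is positive on
$\Omega_l$, and $\int_{\Omega_l}1/(\Pi\one_l)\le1$, since the column of $C$
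contributes $m(C)$ or $0$. By the Cauchy--Schwarz inequality $F$ has
measure $O(\sqrt\varepsilon)$.

\smallskip
So outside a set of measure $O(\sqrt\varepsilon)$ we have
$\{w\in K\mid\omega w=\omega\}=K_{\ell(\omega)}\in\D$. Choose a rational
$\varepsilon$ for which this bound is less than $\lambda$. Then on some
non-empty level less than a fraction $\lambda$ of the points fail.
\end{proof}

\section{From Tests to Games}\label{sec:games}

Fix a Turing machine $\TM$, the test and the number $\lambda$ of the
Subgroup Tests Theorem~\ref{thm:bclv}, and the number $\delta$ of the
Extraction Lemma~\ref{lem:extract}. We construct a two-player game whose
equilibria evaluate (\ref{eq:defect}). We use two known devices: the
description of higher-order expectations by Markov operators, as in
\cite{Sam98}, and the elicitation of beliefs by quadratic scoring rules on
a grid, as in \cite{DFM06}.

Let $E:=\{0\}\cup A$ be the set of \textbf{directions}, and $d:=|E|\ge2$.
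The set of states is $\Theta:=E\times L$. A \textbf{path} is a finite
sequence of directions. Suppose that for each direction $e$ we have a
linear map $P_e$ from the functions on a space $X_1$ to the functions on a
space $X_2$. For a path $v=e_1e_2e_3\ldots$ let $P_v$ apply first
$P_{e_1}$, then $P_{e_2}^*$, then $P_{e_3}$, and so on. If the $P_e$ are
Markov operators, then
\begin{equation}\label{eq:model}
T:=P_0^*P_0\quad\mbox{and}\quad U_a:=P_0^*P_a\quad(a\in A)
\end{equation}
form, with any $\ell:X_1\to L$, a model. Expanding (\ref{eq:model}) we
write each operator in (\ref{eq:defect}) as $P_v$, for a non-empty path
$v$ of even length that depends only on the test. Let $k$ be the greatest
length of these paths. Over all labels together, (\ref{eq:defect})
contains at most
\[
r:=2\,|L|\,(1+2|A|+|K|)
\]
occurrences of expressions $P_v\varphi$ and $P_v\one_l$. Choose an integer
$N\ge5rkd^k/\delta$. The \textbf{grid} is the set of multiples of $1/N$ in
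$[-1,1]$. A \textbf{source} is a label or the extra symbol $\sg$.

The game $H_0$ has the following strategies.
\begin{itemize}
\item Player 1 chooses a \textbf{sign} $z^{\sg}_\emptyset\in\{-1,1\}$, a
\textbf{guess} $\hat l\in L$, a \textbf{bet} $\beta_1\in E$, and an
\textbf{estimate} $z^j_v$ in the grid for each source $j$ and each
non-empty path $v$ of even length at most $k$.
\item Player 2 chooses a bet $\beta_2\in E$ and an estimate $z^j_v$ in the
grid for each source $j$ and each path $v$ of odd length at most $k$.
\end{itemize}
Here $\emptyset$ is the empty path. For $j\in L$ we put
$z^j_\emptyset:=[\hat l=j]$. In the state $(e,l)$ let
\[
\Loss_i:=\sum\bigl(z^j_{ve'}-[e=e']\,z^j_v\bigr)^2,
\]
where the sum is over all estimates $z^j_{ve'}$ of player $i$, with $e'$
the last direction of the path. Note that $z^j_v$ is then determined by
the other player. The payoffs are
\[
p^0_1:=[\hat l=l]+[\beta_1=e]-\Loss_1,\qquad
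p^0_2:=[\beta_2=e]-\Loss_2 .
\]

We also need a function $W$ of the state and the strategies. Let $\Psi$ be
the right-hand side of (\ref{eq:defect}) for the label $\hat l$, with each
$(P_v\varphi)(x)$ replaced by $d^{|v|}z^{\sg}_v$ and each
$(P_v\one_{\hat l})(x)$ by $d^{|v|}z^{\hat l}_v$. So $\Psi$ depends only on
the strategy of player 1. Put
\[
\kappa:=[\beta_1=e]+[\beta_2=e]-\frac2d,\qquad
W:=\frac5\delta\bigl(\Psi+5rkd^{k+1}\kappa\bigr).
\]

Consider now an information structure $(X_1,X_2,u)$. Let $m_i$ be the
marginal of $u$ on $X_i$, and let $u_e(x,y)$ be the probability that the
direction is $e$ and the types are $x$ and $y$. Put
\[
(Q_ef)(y):=\frac1{m_2(y)}\sum_xu_e(x,y)f(x).
\]
Both $Q_e$ and $Q_e^*$ are contractions for $\|\cdot\|_1$ and for the
maximum norm.

\begin{lemma}[Estimates]\label{lem:est}
Fix an information structure.
\begin{enumerate}
\item In an equilibrium of $H_0$ let $f^j(x)$ be the expected value of
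$z^j_\emptyset$ for the type $x$. Then every estimate $z^j_v$ that a type
$t$ uses with positive probability satisfies
$|z^j_v-(Q_vf^j)(t)|\le|v|/N$.
\item For each $x\in X_1$ let $\ell(x)$ be a label of greatest conditional
probability. For every $\varphi:X_1\to\{-1,1\}$ there is a pure
equilibrium in which each type $x$ chooses the sign $\varphi(x)$ and the
guess $\ell(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each term of a player's payoff involves only one component of his own
strategy. So a strategy is a best response iff each of its components is.
Every sign is optimal. A guess or a bet is optimal iff it has the greatest
conditional probability of being correct. An estimate $z^j_{ve'}$ is
optimal iff it is a grid point nearest to the conditional expectation of
$[e=e']z^j_v$.

Now (i) follows by induction on the length of the path. For (ii) fix the
signs, the guesses and optimal bets, and then choose optimal estimates in
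the order of increasing length of the paths.
\end{proof}

\begin{theorem}[Gap]\label{thm:gap}
The two-player game $H_0$ and the function $W$ are computable from $\TM$,
and the following holds.
\begin{enumerate}
\item If $\TM$ halts, then on some information structure $I_0$ every
equilibrium of $H_0$ satisfies $\Ex W\le1$.
\item If $\TM$ does not halt, then on every information structure some pure
equilibrium of $H_0$ satisfies $\Ex W\ge4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Computability is clear from the construction.

\smallskip\noindent
(i) Take a finite action on a set $X$ in which all points pass, and $\ell$
as in the Labelling Note~\ref{not:label}. Let both type sets be copies of
$X$. Draw $y\in X$ and $e\in E$ independently and uniformly. Player 2 gets
the type $y$, player 1 gets the type $x:=ye$, where $y0:=y$, and the state
is $(e,\ell(x))$. This defines $I_0$.

The maps $P_e:=d\,Q_e$ are given by $(P_ef)(y)=f(ye)$. So (\ref{eq:model})
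is the model of the Labelling Note. Consider any equilibrium. Given either
player's type the direction is uniform, so $\Ex\kappa=0$. Player 1 knows
the label and hence guesses it, so $f^l=\one_l$ for all labels $l$. Since
$\Phi_\varphi$ vanishes for $\varphi=f^{\sg}$, the Estimates
Lemma~\ref{lem:est}(i) gives $\Psi\le rkd^k/N\le\delta/5$ with probability
one. Hence $\Ex W\le1$.

\smallskip\noindent
(ii) Fix an information structure and put
\[
\kappa_i:=\sum_{t\in X_i}m_i(t)\Bigl(\max_e\Pr(e\mid t)-\frac1d\Bigr)\ge0,
\qquad\bar\kappa:=\kappa_1+\kappa_2,\qquad\eta:=d^2\bar\kappa .
\]
In every equilibrium $\Ex\kappa=\bar\kappa$. For each type $t$ and
direction $e$
\[
\Bigl|\Pr(e\mid t)-\frac1d\Bigr|
\le(d-1)\Bigl(\max_{e'}\Pr(e'\mid t)-\frac1d\Bigr).
\]
So the marginals of the matrix $d\,u_e$ differ from $m_1$ and $m_2$ by at
most $\eta$ each, measured by the sum of the absolute differences.

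We turn $d\,u_e$ into a coupling by a standard correction, see, e.g.,
\cite{AWR17}. Scale down the rows whose sums exceed $m_1$, and then the
columns whose sums exceed $m_2$, just enough to remove the excess. This
removes mass at most $2\eta$. The row deficits and the column deficits now
have a common total $\zeta\le3\eta$. If $\zeta>0$, add the product of the
two deficit vectors divided by $\zeta$. The result is a coupling of $m_1$
and $m_2$ that differs from $d\,u_e$ by at most $5\eta$ in total. Its
Markov operator $P_e$ therefore satisfies $\|d\,Q_e-P_e\|\le5\eta$.
Replacing one factor at a time, we get for all paths of length at most $k$
\begin{equation}\label{eq:QP}
\|d^{|v|}Q_v-P_v\|\le kd^{k-1}\cdot5\eta=5kd^{k+1}\bar\kTake $\ell$ as in the Estimates Lemma~\ref{lem:est}(ii) and consider the
model (\ref{eq:model}). As $\TM$ does not halt, its defect exceeds
$\delta$, by the Subgroup Tests Theorem~\ref{thm:bclv} and the Extraction
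Lemma~\ref{lem:extract}. So $\int\Phi_\varphi\,dm_1>\delta$ for some
$\varphi:X_1\to\{-1,1\}$. Take a pure equilibrium with the signs $\varphi$
and the guesses $\ell$. By the Estimates Lemma~\ref{lem:est}(i) and
(\ref{eq:QP})
\[
\Ex\Psi\ge\delta-rkd^k/N-5rkd^{k+1}\bar\kappa .
\]
Hence $\Ex W\ge(5/\delta)(\delta-\delta/5)=4$.
\end{proof}

To control the prior we shall combine information structures. Let
$I_1,\ldots,I_q$ have disjoint type sets, and let
$\alpha_1,\ldots,\alpha_q$ be positive with sum $1$. The structure
$\sum_j\alpha_jI_j$ first draws $j$ with probability $\alpha_j$ and then
uses $I_j$. Its equilibria are the tuples of equilibria on the $I_j$, so
\begin{equation}\label{eq:sum}
\Pay\Bigl(G,\sum_j\alpha_jI_j\Bigr)=\sum_j\alpha_j\Pay(G,I_j),
\end{equation}
where the sets are added elementwise.

As a first application consider a designer who chooses an information
structure with a given prior $\pi$, pays the cost $W$, and expects the
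equilibrium that is worst for her. Her \textbf{value} is
\[
\inf_{I\text{ with prior }\pi}\ \ \max_{\text{equilibria on }I}\ \Ex W .
\]

\begin{corollary}[Information Design]\label{cor:design}
No algorithm, given a two-player game, a rational cost function and a
rational prior of full support, always returns a number within $1/2$ of
the value.
\end{corollary}

\begin{proof}
Given $\TM$, take $H_0$ and $W$. Choose a rational $\alpha\in(0,1)$ with
$\alpha\max|W|\le1$ and an integer $q\ge|\Theta|/\alpha$. Consider the
finitely many priors of full support whose entries are multiples of $1/q$.
If $\TM$ does not halt, the value is at least $4$ for all of them.

Suppose that $\TM$ halts, and let $\pi_0$ be the prior of $I_0$. The
positive integers $\lfloor(1-\alpha)q\,\pi_0(\theta)\rfloor+1$ sum to at
most $q$, so one of our priors satisfies $\pi\ge(1-\alpha)\pi_0$. It is
the prior of $(1-\alpha)I_0+\alpha I_1$ for a suitable $I_1$, and hence its
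value is at most $2$. So such an algorithm would solve the halting problem.
\end{proof}

By rescaling the cost the same holds for any other fixed tolerance.

\section{Two Players: Nice Weak Dominance}\label{sec:two}

We now incorporate $W$ into the payoffs, without affecting the
equilibria. Choose a rational $\gamma>0$ such that $\gamma\Loss_2\le1$
everywhere, and an integer $M$ that bounds both $|p^0_1|$ and $|W|+1$. In
the game $H$ each player $i$ chooses a strategy of $H_0$ and a bit
$b_i\in\{0,1\}$. The payoffs are
\[
p_1:=p^0_1+M(2b_2-1),\qquad p_2:=W-\gamma\Loss_2-Mb_1 .
\]
All these payoffs are at least $-2M$.

\begin{lemma}[Target Payoff]\label{lem:target}
\mbox{}
\begin{enumerate}
\item If $\TM$ halts, then player 2 gets at most $1$ in every equilibrium
of $H$ on $I_0$.
\item If $\TM$ does not halt, then $(0,2)\in\Pay(H,I)$ for every $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
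A player's bit does not affect his own payoff. Further, $W$ depends on the
strategy of player 2 only through an added positive multiple of
$[\beta_2=e]$. So each component has the same optimal choices as in $H_0$.
Hence the equilibria of $H$ are exactly the profiles that become
equilibria of $H_0$ when the bits are dropped.

Now (i) follows from $p_2\le W$ and the Gap Theorem~\ref{thm:gap}(i). For
(ii) take an equilibrium of $H_0$ with $\Ex W\ge4$. In it
$\Ex(W-\gamma\Loss_2)\in[3,M]$ and $\Ex p^0_1\in[-M,M]$. So the players can
randomize their bits in such a way that $\Ex p_1=0$ and $\Ex p_2=2$.
\end{proof}

Extend $H$ to a game $G$ by adding the strategies $\circ$ and $\star_1$ for
player 1 and $\star_2$ for player 2. We call the strategies of $H$
\emph{old}. In every state the payoffs are as follows.
\[
\begin{array}{r|c|c|}
\multicolumn{1}{r}{}&\multicolumn{1}{c}{\mbox{old}}&\multicolumn{1}{c}{\star_2}\\ \cline{2-3}
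\mbox{old}&\mbox{as in $H$}&0,\ -3M\\ \cline{2-3}
\circ&-3M,\ 3&0,\ 2\\ \cline{2-3}
\star_1&-4M,\ 2&0,\ 2\\ \cline{2-3}
\end{array}
\]
The strategy $\star_1$ is nicely weakly dominated by $\circ$. Let $G'$ be
the result of removing it.

\begin{theorem}[Two-Player Undecidability]\label{thm:two}
From a Turing machine $\TM$ one can compute a two-player game $G$ with
states, and a game $G'$ obtained from it by removing one nicely weakly
dominated strategy, such that the following holds.
\begin{enumerate}
\item If $\TM$ does not halt, then $G\equiv G'$.
\item If $\TM$ halts, then on some information structure $G$ has an
equilibrium that gives $2$ to player 2, while no equilibrium of $G'$ gives
him more than $1$.
\item If $\TM$ halts, then every prior of full support is the prior of some
$I$ with $\Pay(G,I)\not\subseteq\Pay(G',I)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In $G'$ the strategy $\star_2$ is strictly dominated by any old strategy.
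After its removal so is $\circ$. Hence $G'\equiv H$ by the Soundness
Note~\ref{not:sound}.

Call two types of different players \emph{adjacent} if they occur together
with positive probability. Suppose first that this graph on the types of
$I$ is connected. We claim that
\begin{equation}\label{eq:conn}
\Pay(G,I)=\Pay(H,I)\cup\{(0,2)\}.
\end{equation}
Against old strategies the new ones are worse than all old ones. So each
equilibrium of $H$ is an equilibrium of $G$. The profile in which all
types play $\star_1$ or $\star_2$ is an equilibrium too. This proves one
inclusion.

For the other, consider an equilibrium of $G$. Compared with an old
strategy, $\star_2$ is equally good against $\star_1$ and worse against
everything else. So if a type uses $\star_2$ with positive probability,
then all adjacent types play $\star_1$ with probability one. In the same
way, if a type uses $\circ$ or $\star_1$ with positive probability, then
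all adjacent types play $\star_2$ with probability one. Each type has an
adjacent type and the graph is connected. Hence either only old strategies
are used, or all types play $\star_1$ or $\star_2$. This proves
(\ref{eq:conn}).

Every information structure is a sum of connected ones. So (i) follows
from (\ref{eq:sum}), (\ref{eq:conn}) and the Target Payoff
Lemma~\ref{lem:target}(ii). We also see that $\Pay(G,I)$ contains
$\Pay(G',I)$ and $(0,2)$ for every $I$. With the Target Payoff
Lemma~\ref{lem:target}(i) this gives (ii).

Finally, each prior of full support is the prior of
$I=\alpha I_0+(1-\alpha)I_1$ for a small $\alpha>0$ and a suitable $I_1$.
The greatest equilibrium payoff of player 2 is larger in $G$ than in $G'$
on $I_0$, and at least as large on $I_1$. By (\ref{eq:sum}) it is larger on
$I$, which proves (iii).
\end{proof}

By (iii) the problem remains undecidable if a prior of full support is
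regarded as a part of the game.

\section{Four Players: Strategic Games}\label{sec:four}

Next we dispense with the states, by letting a third player choose the
state and a fourth one confirm it. Let $G$ be a two-player game with
$\Theta=\{0,\ldots,q-1\}$, where $q\ge2$. In the strategic game
$\widehat G$ players 1 and 2 keep their strategies, while players 3 and 4
choose $\theta_3,\theta_4\in\Theta$. The payoff vector is
\[
\bigl(p_1(\theta_3,s_1,s_2),\ \ p_2(\theta_3,s_1,s_2),\ \ \theta_4,\ \ [\theta_3=\theta_4]\bigr).
\]
Let $\pi^*$ be the prior with $\pi^*(\theta)$ proportional to $q^\theta$.

\begin{lemma}[State Removal]\label{lem:states}
Let $G$ and $G'$ be two-player games with the above set of states.
\begin{enumerate}
\item If $G\equiv G'$, then $\widehat G\equiv\widehat{G'}$.
\item If $\Pay(G,I)\not\subseteq\Pay(G',I)$ for some $I$ with prior
$\pi^*$, then $\widehat G\not\equiv\widehat{G'}$.
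\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix a correlation device for the four players. The payoffs and the
equilibrium conditions of players 3 and 4 involve only their own
behaviour. Fix a behaviour that satisfies these conditions. The joint
distribution of $\theta_3$ and the types of players 1 and 2 is then an
information structure $I$. The remaining equilibrium conditions say that
players 1 and 2 play an equilibrium of $G$, respectively of $G'$, on $I$.
So the same payoff vectors arise in both games.

\smallskip\noindent
(ii) Take $v\in\Pay(G,I)\setminus\Pay(G',I)$. Turn $I$ into a correlation
device by letting the type of each of players 3 and 4 be the state. If
both play their types, we obtain an equilibrium of $\widehat G$ with the
payoffs
\[
\Bigl(v_1,\ v_2,\ \sum_\theta\pi^*(\theta)\,\theta,\ 1\Bigr).
\]
Suppose that an equilibrium of $\widehat{G'}$ has the same payoffs. Then
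players 3 and 4 agree with probability one. Given $\theta$ they randomize
independently, so both play the same pure strategy $f(\theta)$. The payoff
of player 3 gives $\sum_\theta q^\theta f(\theta)=\sum_\theta q^\theta\theta$.
Expansions in base $q$ are unique, so $f$ is the identity. But then
$v\in\Pay(G',I)$, a contradiction.
\end{proof}

\begin{theorem}[Strategic Undecidability]\label{thm:four}
It is undecidable whether the removal of a given nicely weakly dominated
strategy from a four-player strategic game yields an ex ante equivalent
game.
\end{theorem}

\begin{proof}
Take $G$ and $G'$ from the Two-Player Undecidability
Theorem~\ref{thm:two}. The payoffs of players 3 and 4 do not depend on
player 1, so $\star_1$ is nicely weakly dominated in $\widehat G$. Its
removal yields $\widehat{G'}$. By the State Removal Lemma~\ref{lem:states},
$\widehat G\equiv\widehat{G'}$ iff $\TM$ does not halt.
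\end{proof}

We can now answer the question of the Introduction.

\begin{corollary}[Incompleteness]\label{cor:incomplete}
Let $\mathcal C$ be the class of two-player games with states, or the
class of four-player strategic games, with rational payoffs.
\begin{enumerate}
\item Ex ante equivalence on $\mathcal C$ is $\Pi^0_1$-complete.
\item It is not the reflexive, symmetric and transitive closure of any
recursively enumerable relation on $\mathcal C$.
\item There is no computable map from $\mathcal C$ to games such that two
games are ex ante equivalent iff their images coincide up to a renaming of
strategies.
\item No computable function of two inequivalent games in $\mathcal C$
bounds the number of types needed to tell them apart.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed games and type sets, the existence of a distribution $u$ for
which the two payoff sets differ is a first-order statement about the real
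field. So it is decidable by \cite{Tar51}. Hence inequivalence is
recursively enumerable, and our reductions give (i). In particular $\equiv$
is not recursively enumerable. A relation as in (ii) would make it
recursively enumerable, and a map as in (iii) or a bound as in (iv) would
make it decidable.
\end{proof}

Note that (ii) assumes neither termination nor order independence of the
rules.

\section{Interim Equivalence}\label{sec:interim}

In the Target Payoff Lemma~\ref{lem:target} we only had to adjust the
average payoff of each player. We show now that the problem becomes
decidable when the payoff of every type must be reproduced. Fix two games
$G$ and $H$ with the same players and states. We use primes for the
strategy sets and payoffs of $H$.

For a non-negative measure $y$ on $\Theta\times S_{-i}$ let $p_i(s_i,y)$ be
the integral of the payoff of $s_i$. Let $\BR(s_i)$ be the convex cone of
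those $y$ for which $s_i$ maximizes $p_i(\cdot,y)$. For a probability
distribution $\mu$ on $\Theta\times S$ put
$\mu_{s_i}(\theta,s_{-i}):=\mu(\theta,s)$. As in \cite{BM16}, $\mu$ is
\textbf{obedient} if $\mu_{s_i}\in\BR(s_i)$ for all $i$ and $s_i$. Let
\[
Y(s_i):=\{y\in\BR(s_i)\mid y\ne0\mbox{ and }\mu_{s_i}-y\in\BR(s_i)
\mbox{ for some obedient }\mu\}.
\]

Consider maps $f_i$ from $S_i$ to the mixed strategies over $S'_i$. Let
$fy$ be the measure on $\Theta\times S'_{-i}$ obtained from $y$ by applying
the maps $f_j$, $j\ne i$, independently. We call $f=(f_1,\ldots,f_n)$ a
\textbf{simulation} of $G$ in $H$ if for all $i$, $s_i\in S_i$ and
$y\in Y(s_i)$
\begin{equation}\label{eq:sim}
p_i(s_i,y)=p'_i(f_i(s_i),fy)=\max_{s'_i\in S'_i}p'_i(s'_i,fy).
\end{equation}

\begin{theorem}[Simulation]\label{thm:interim}
The following are equivalent.
\begin{enumerate}
\item On every information structure, for each equilibrium of $G$ some
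equilibrium of $H$ has the same interim payoffs.
\item There is a simulation of $G$ in $H$.
\end{enumerate}
Consequently, interim equivalence is decidable.
\end{theorem}

\begin{proof}
Assume (ii). Let $\sigma$ be an equilibrium of $G$ and $\mu$ the induced
distribution on $\Theta\times S$. For a type $t$ of player $i$ let
$y_t(\theta,s_{-i})$ be the joint probability of $t$, $\theta$ and
$s_{-i}$. Then $\mu_{s_i}=\sum_t\sigma_i(t)(s_i)\,y_t$, and each summand
lies in $\BR(s_i)$. So $\mu$ is obedient and each non-zero summand lies in
$Y(s_i)$. By (\ref{eq:sim}), following $\sigma$ and then applying $f$ is an
equilibrium of $H$ with the same interim payoffs.

Assume (i). Each instance of (\ref{eq:sim}) defines a closed subset of the
compact set of all $f$. So it suffices to satisfy finitely many instances
$(i,s_i,y)$, say $q\ge1$ of them. Let $\mu$ be the average of $q$ obedient
distributions that witness $y\in Y(s_i)$ for these instances. Since
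(\ref{eq:sim}) is homogeneous, we may divide each $y$ by $2q$. Then both
$y$ and $\bar y:=\mu_{s_i}-y$ are non-zero elements of $\BR(s_i)$. For each
instance create two \emph{tags} of $s_i$, one for $y$ and one for $\bar y$.

For $0<\varepsilon<1/q$ define an information structure as follows. Draw
$(\theta,s)$ from $\mu$. Then, independently for each player $i$, select at
most one tag of $s_i$, a tag $z$ being selected with probability
$\varepsilon z(\theta,s_{-i})/\mu(\theta,s)$. The type of player $i$ is
$s_i$ together with the tag, if any. The probability of getting no tag
depends only on $s_i$ and is at least $1-q\varepsilon$. So the belief about
$(\theta,s_{-i})$ is proportional to $z$ for a type with the tag $z$, and
to $\mu_{s_i}$ for the untagged type. Hence playing $s_i$ is an equilibrium
of $G$.

Take an equilibrium of $H$ with the same interim payoffs. Let
$\varepsilon\to0$ along a sequence for which the mixed strategy of each
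untagged type $s_i$ converges, and call the limit $f_i(s_i)$. If
$\mu_{s_i}=0$, define $f_i(s_i)$ arbitrarily. Given $(\theta,s)$ and any
type of player $i$, the probability that all opponents are untagged tends
to one. So in the limit, for each instance,
\[
\max_{s'_i}p'_i(s'_i,fz)=p_i(s_i,z)\quad\mbox{for }z\in\{y,\bar y\},
\qquad p'_i(f_i(s_i),f\mu_{s_i})=p_i(s_i,\mu_{s_i}).
\]
As $\mu_{s_i}=y+\bar y$, the strategy $f_i(s_i)$ must attain both maxima.
This is (\ref{eq:sim}).

Finally, (ii) is a first-order statement about the real field, so it is
decidable by \cite{Tar51}.
\end{proof}

Adapting a term of \cite{Mye97}, call a game \textbf{elementary} if it has
a distribution $\mu$ of full support on $\Theta\times S$ such that each
$s_i$ is the unique best response to $\mu_{s_i}$.

\begin{corollary}[Interim Completeness]\label{cor:elementary}
Suppose that the removal of strictly dominated and redundant strategies,
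one at a time, reduces two games to elementary games $G$ and $H$. Then the
two games are interim equivalent iff $G$ and $H$ coincide up to a renaming
of strategies.
\end{corollary}

\begin{proof}
By the Soundness Note~\ref{not:sound} it suffices to show that $G$ and $H$
coincide up to a renaming whenever they are interim equivalent. Take
simulations $f$ of $G$ in $H$ and $g$ of $H$ in $G$, and view their
components as stochastic matrices. In an elementary game $Y(s_i)$ contains
a neighbourhood of $\mu_{s_i}/2$. So the first equality of (\ref{eq:sim})
holds for all $y$. Thus $f$ preserves the payoffs of all players in all
states, and so does $g$.

The closure of the set of positive powers of $g\circ f$ is a compact
semigroup, so it contains an idempotent $h$. This $h$ preserves the payoffs
as well. Applying it to the profiles $(h_i(s_i),s_{-i})$ and $s$ we get
\[
p_i(\theta,h_i(s_i),s_{-i})=p_i(\theta,h(s))=p_i(\theta,s).
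\]
Since $s_i$ is the unique best response to some belief, $h_i(s_i)=s_i$.
So the identity is a limit of positive powers of $g\circ f$, and by
compactness each $f_i$ has a stochastic left inverse. By symmetry so has
each $g_i$. Hence $|S_i|=|S'_i|$, and $f_i$ is a stochastic matrix with a
stochastic inverse, that is, a permutation matrix.
\end{proof}

\section{Conclusions}

We asked whether strategy elimination, supplemented by any further
effective rules, can identify exactly the games with the same equilibrium
payoffs under all information structures. For ex ante payoffs it cannot.
The obstacle arises already for one step of nice weak dominance, whose
order independence is well understood. Figure~\ref{fig:summary} lists the
results.

\begin{figure}[htbp]
\begin{center}
\small
\begin{tabular}{|l|l|l|c|}
\hline
Problem&Games&Result&Section\\ \hline\hline
adversarial information design&2 players, states&not approximable&\ref{sec:games}\\
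ex ante equivalence&2 players, states&$\Pi^0_1$-complete&\ref{sec:two}, \ref{sec:four}\\
ex ante equivalence&4 players, strategic&$\Pi^0_1$-complete&\ref{sec:four}\\
interim equivalence&all&decidable&\ref{sec:interim}\\
interim equivalence&elementary&same as renaming&\ref{sec:interim}\\ \hline
\end{tabular}
\caption{The results, all for finite games and finite information structures}
\label{fig:summary}
\end{center}
\end{figure}

Two cases are not covered by our proofs. The first is that of strategic
games with two or three players, since the State Removal
Lemma~\ref{lem:states} needs two additional players. The second concerns
ties. Our games rely on choices, the sign and the bits, that are
indifferent to the player who makes them and matter to his opponent. So
they violate the transference of decisionmaker indifference condition of
\cite{MS97}. We do not know whether ex ante equivalence is decidable for
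the games that satisfy it.

\end{document}
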